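# Sparse-Grid Outcome Weighted Learning and the Minimax Regret of Multistage Dose Finding under Smooth Dose Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome weighted learning estimates a dynamic treatment regime without a model for the covariates or the outcome. For continuous doses, its usual extension smooths each of the $T$ stages with a kernel, and the exponent of the convergence rate then tends to zero as $T$ grows. We show when this loss can be avoided. Consider a sequentially randomized trial with fixed $T$, a bounded outcome, and known dose densities bounded away from zero. The patient's state may be hidden and of any dimension. Each transition is Hölder smooth, in total variation, in the doses that enter it directly, and depends arbitrarily on earlier states. We construct signed sparse-grid weights and bound the resulting regret over regime classes of finite pseudo-dimension. A lower bound for linear rules matches this bound, logarithmic factors included, for every pattern of dose carry-over. The exponent of the rate is that of the hardest single transition. In particular, if each transition is $\beta$-smooth and involves only the current dose, it is the single-stage exponent $\beta/(2\beta+1)$ for every $T$. The estimator fits no nuisance function. It adapts to the carry-over pattern and, within a range chosen by the user, to the smoothness.

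## 1 Introduction

Many long-term therapies are managed by adjusting a dose. Anticoagulants, insulin and vasopressors are titrated repeatedly, and each adjustment acts on a physiological state that the clinician sees only in part. A dynamic treatment regime (DTR) maps the accumulated record to the next treatment (Murphy, 2003). A sequential multiple assignment randomized trial (SMART) supplies data from which such a regime can be learned.

Zhao, Zeng, Laber and Kosorok (2015) showed how to learn a DTR with binary treatments by maximizing a weighted average of observed outcomes, either backward in time or over all stages at once. The weights use only the randomization probabilities, so no regression model has to be correct. They noted that the number of usable patients falls geometrically with the number of stages. They left continuous doses open and suggested putting kernels in place of the treatment indicators. Later work on discrete treatments has addressed surrogate losses (Laha et al., 2024), regret bounds (Sakaguchi, 2021) and the use of partially matching patients (Ye et al., 2023).

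For a single continuous dose, weighting methods were developed by Chen, Zeng and Kosorok (2016) and by Kallus and Zhou (2018). With $T$ doses and bandwidth $h$, only a fraction of order $h^T$ of the patients receive weight. Under $\beta$-smoothness this leads to the rate $n^{-\beta/(2\beta+T)}$.

The closest work to ours is Kallus and Uehara (2020), who call this a curse of horizon in the rate. Using second-order kernels, they obtain mean squared error $n^{-4/(4+T)}$ for the value of a given regime. They improve it to $n^{-4/5}$ when the state is observed and Markov, and when Q-functions and state density ratios can be estimated quickly enough in the supremum norm. These are the kinds of modelling requirements that outcome weighting was designed to remove. Other recent results start from an accurate estimator of the optimal Q-function (Wang, Blanchet and Glynn, 2026), or allow hidden states but concern infinitesimal policy changes (Lai and Wager, 2026).

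We determine how well dosing regimes can be learned with no such models. Suppose transition $t$ is $\beta_t$-smooth in the set $M_t$ of doses that enter it directly. Let $\gamma=\max_t|M_t|/\beta_t$, and let $m$ be the largest number of pairwise disjoint sets $M_t$ that attain this maximum. For a regime class of pseudo-dimension $v\le n$, put

$$
\ell=\log(en/v),\qquad 
\varepsilon_n=\Big(\frac{v\ell}{n}\Big)^{\frac1{2+\gamma}}\;\ell^{\frac{(m-1)(1+\gamma)}{2+\gamma}}. \tag{1.1}
$$

For fixed $T$, and under the conditions of Section 2.1, we prove the following.

1. One outcome weighted estimator, given neither the $M_t$ nor the $\beta_t$, has regret $O(\varepsilon_n)$, provided the polynomial degree it uses is large enough.
2. For linear rules, no estimator and no SMART design improves on the order $\varepsilon_n$, even if every state is observed.
3. For estimating the value of a given regime, weights that are nonnegative, or that factor over the stages, cannot escape the curse of horizon. We also find the minimax rate for this problem.
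4. For observed states and no direct carry-over, a backward version has the same regret bound under realizability and overlap conditions. It uses only single-stage optimizations.

Several tools are borrowed. Sparse grids are due to Smolyak (1963); see Bungartz and Griebel (2004). Related constructions appear in nonparametric estimation (Neumann, 2000) and in multi-index Monte Carlo (Haji-Ali, Nobile and Tempone, 2016). Our tuning rule follows Goldenshluger and Lepski (2011). Rates governed by the largest factor of a density are known when all variables are observed and the density is smooth in all of them (Vandermeulen, Tai and Aragam, 2025).

Our starting observation is that sequential treatment produces the mixed smoothness that sparse grids need, however irregular the regime and the state dynamics are. To our knowledge, this use of it and the rate (1.1) are new.

Section 2 gives the model and the estimators, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

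## 2 General Methodology

### 2.1 Dynamic Treatment Regimes with Continuous Doses

A patient generates a sequence $S_1,A_1,\dots,S_T,A_T,S_{T+1}$. The doses $A_t$ lie in $[0,1]$, and the states $S_t$ lie in arbitrary standard Borel spaces. Write $\bar S_t=(S_1,\dots,S_t)$, and similarly for other sequences. The covariate $X_t$ is a measurable function of $\bar S_t$. The total reward $Y=y(\bar S_{T+1})$ lies in $[0,1]$. The history at stage $t$ is $H_t=(\bar X_t,\bar A_{t-1})$.

We observe $n$ independent copies of $(\bar X_{T+1},\bar A_T,Y)$ and write $\mathbb P_n$ for the sample average. The states need not be observed.

When a deterministic regime is followed, its earlier doses are functions of earlier covariates. Substituting these recursively, we write every regime as $d=(d_1,\dots,d_T)$ with $d_t=d_t(\bar X_t)\in[0,1]$. Its value $V(d)$ is the mean of $Y$ when $A_t=d_t(\bar X_t)$ for all $t$. The regret of $\hat d$ relative to a class $\mathcal D$ is $\sup_{d\in\mathcal D}V(d)-V(\hat d)$.

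We use three conditions.

**(a) Randomization.** Given $(\bar S_t,\bar A_{t-1})$, the dose $A_t$ has a known density $\pi_t(a\mid H_t)\ge c_0>0$ on $[0,1]$.

**(b) Smooth dose effects.** There is a *memory set* $M_t$, with $t\in M_t\subseteq\{1,\dots,t\}$, such that $S_{t+1}$ given $(\bar S_t,\bar A_t)$ has a density $p_t(s\mid\bar S_t,A_{M_t})$ with respect to a probability kernel $\nu_t(ds\mid\bar S_t)$. Let $\beta_t>0$, $L>0$ and $\underline\beta_t=\lceil\beta_t\rceil-1$. If $\underline\beta_t\ge1$, then $p_t$ is $\underline\beta_t$ times continuously differentiable in the doses. For all $\bar s,a,a'$ and all multi-indices with $|\alpha|=\underline\beta_t$,

$$
\int\big|\partial_a^\alpha p_t(s\mid\bar s,a)-\partial_a^\alpha p_t(s\mid\bar s,a')\big|\,\nu_t(ds\mid\bar s)\le L\|a-a'\|_\infty^{\beta_t-\underline\beta_t}.
$$

**(c) Regime class.** For each $t$, the class $\{d_t:d\in\mathcal D\}$ has pseudo-dimension at most $v$, where $1\le v\le n$. For measurability we take $\mathcal D$ countable.

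Condition (b) imposes no regularity in $\bar s$. For example, let $S_{t+1}=g_t(\bar S_t,A_t)+\xi_t$, with independent standard Gaussian vectors $\xi_t$. Then (b) holds with $M_t=\{t\}$ whenever the first $\lceil\beta_t\rceil$ dose derivatives of $g_t$ are uniformly bounded. The function $g_t$ may be merely measurable in the states, and $X_t$ may reveal any part of them or none.

Taking $M_t=\{t\}$ permits delayed effects and interactions among all $T$ doses, provided they pass through the states. Larger memory sets also permit direct carry-over.

Call $M_t$ *critical* if $|M_t|/\beta_t=\gamma$. Thus $m$ is the largest number of pairwise disjoint critical sets.

### 2.2 Another View of Matching a Regime

Take $T=2$, $M_t=\{t\}$ and $\beta_t=\beta\le1$. Let $V(u_1,u_2)$ be the value when the two prescribed doses are shifted by $u_1$ and $u_2$ within $[0,1]$. The mixed difference of $V$ integrates $y$ against a product of two differences of transition densities. Hence

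$$
|V(u_1,u_2)-V(u_1,0)-V(0,u_2)+V(0,0)|\le L^2|u_1|^\beta|u_2|^\beta .
$$

The effects of the two mismatches multiply. We can therefore recover $V(0,0)$ from patients who match the regime closely at one stage and only roughly at the other, if some of their outcomes are subtracted.

To implement this, fix an integer $q\ge0$. Divide $[0,1]$ into $2^j$ equal intervals, all half-open except the last. Let $\mathcal V_j$ be the space of functions that are polynomials of degree at most $q$ on each interval, as in Alpert (1993). Let $K_j(x,a)$ be the kernel of the orthogonal projection onto $\mathcal V_j$, formed from rescaled Legendre polynomials. Put $K_{-1}=0$ and $\Delta_j=K_j-K_{j-1}$.

For $j=(j_1,\dots,j_T)\in\{0,1,\dots\}^T$, write $|j|=\sum_tj_t$. For a finite set $\Lambda$ of such indices, define

$$
W_j(d)=\prod_{t=1}^T\frac{\Delta_{j_t}(d_t(\bar X_t),A_t)}{\pi_t(A_t\mid H_t)},\qquad
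W_\Lambda=\sum_{j\in\Lambda}W_j,\qquad
\hat V_\Lambda(d)=\mathbb P_n\{YW_\Lambda(d)\}. \tag{2.1}
$$

A rectangular $\Lambda$ with a corner at the origin gives ordinary product-kernel weights. For $T=2$ and $\Lambda=\{|j|\le J\}$, the numerator of $W_\Lambda$ is instead

$$
\sum_{j_1+j_2=J}K_{j_1}(d_1,A_1)K_{j_2}(d_2,A_2)-\sum_{j_1+j_2=J-1}K_{j_1}(d_1,A_1)K_{j_2}(d_2,A_2).
$$

### 2.3 Approach 1: Simultaneous Sparse-Grid Learning

For a nonempty $B\subseteq\{1,\dots,T\}$, let $j_B=\max_{t\in B}j_t$. Given positive numbers $\theta=(\theta_B)_B$ and $x\in\mathbb R$, let

$$
\Lambda(\theta,x)=\Big\{j:\ |j|+\min_{\mathcal B}\sum_{B\in\mathcal B}\theta_Bj_B\le x\Big\},
$$

where $\mathcal B$ ranges over the partitions of $\{1,\dots,T\}$. Put

$$
N(\Lambda)=\sum_{j\in\Lambda}2^{|j|},\qquad \sigma(\Lambda)=\{N(\Lambda)v\ell/n\}^{1/2}.
$$

Let $\mathcal L$ be the collection of distinct sets $\Lambda(\theta,x)$ with $\sigma\le1$. It includes the empty set. The Appendix shows that its size is at most polynomial in $\ell$.

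Write $\|f\|_{\mathcal D}=\sup_{d\in\mathcal D}|f(d)|$. Let $\kappa$ be the constant of Lemma A.1, which depends only on $T,q,c_0$.

**Step 1.** Choose $\hat\Lambda\in\mathcal L$ to minimize $\hat b(\Lambda)+\kappa\sigma(\Lambda)$, where

$$
\hat b(\Lambda)=\max_{\Lambda'\in\mathcal L}\big\{\|\hat V_{\Lambda'\setminus\Lambda}\|_{\mathcal D}-\kappa\sigma(\Lambda')\big\}.
$$

**Step 2.** Choose $\hat d\in\mathcal D$ to maximize $\hat V_{\hat\Lambda}(d)$ to within $1/n$.

### 2.4 Approach 2: Backward Sparse-Grid Learning

Suppose $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_T$. For $t=T,\dots,1$, treat $H_t$ as baseline information and apply Steps 1 and 2 to stages $t,\dots,T$. Use the class $\mathcal D_t\times\{\hat d_{t+1}\}\times\dots\times\{\hat d_T\}$, and call the selected stage-$t$ rule $\hat d_t$.

Each optimization then has a single-stage objective $\sum_{i=1}^n g_i(d_t(\bar X_{it}))$, with known piecewise polynomials $g_i$.

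## 3 Theoretical Results

Throughout, assume

$$
q\ge\max_t\sum_{r:\,t\in M_r}\underline\beta_r. \tag{3.1}
$$

If all $\beta_t\le1$, then $q=0$ suffices for every memory pattern. Unless stated otherwise, constants $c,C>0$ depend only on $T,(M_t,\beta_t)_t,L,c_0,q$. They do not depend on $n$, on $v$, or on the state and covariate spaces.

### 3.1 Expansion of the value

Call a partition of $\{1,\dots,T\}$ *admissible* if each block $B$ lies in some $M_r$. The partition into singletons is admissible. For such blocks let $\theta_B^*=\min\{\beta_r:B\subseteq M_r\}$, and define

$$
\tau(j)=\min_{\mathcal B\text{ admissible}}\sum_{B\in\mathcal B}\theta^*_Bj_B,\qquad c_j(d)=E\{YW_j(d)\}.
$$

**Proposition 3.1.** *Under (a) and (b), every measurable regime $d$ satisfies*

$$
V(d)=\sum_jc_j(d),\qquad |c_j(d)|\le C2^{-\tau(j)}.
$$

For $M_t=\{t\}$ and common smoothness $\beta$, we have $\tau(j)=\beta|j|$. Smoothness in each dose separately would give only $\beta\max_tj_t$.

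### 3.2 Bias and variance

For $J\ge0$, let $\Lambda_J=\{j:|j|+\tau(j)\le(1+\gamma)J\}$.

**Proposition 3.2.** *Under (a), $E\,W_\Lambda(d)^2\le CN(\Lambda)$ for every regime $d$ and every finite $\Lambda$. Moreover,*

$$
N(\Lambda_J)\le C2^{\gamma J}(J+1)^{m-1},\qquad
\sum_{j\notin\Lambda_J}2^{-\tau(j)}\le C2^{-J}(J+1)^{m-1}.
$$

### 3.3 Risk bounds and minimax rates

**Theorem 3.3 (Upper bound).** *Under (a)–(c), the estimator of Section 2.3 has expected regret at most $C\varepsilon_n$.*

For the converse, let $X_1=(Z,U)$ with $Z\in\mathbb R^v$, and let $U,X_2,\dots,X_{T+1}$ be integer-valued. Let $\mathcal D_v$ consist of the linear rules $Z^\top w_t$, $w_t\in\mathbb Q^v$, truncated to $[0,1]$. This class satisfies (c).

**Theorem 3.4 (Lower bound).** *Let $n\ge v$. Fix any SMART design, that is, any probability kernels $\pi_t(da\mid H_t)$ applied independently to the patients. They need not satisfy (a). For every estimator $\hat d$, possibly randomized and not necessarily in $\mathcal D_v$,*

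$$
\sup\;E\Big\{\sup_{d\in\mathcal D_v}V(d)-V(\hat d)\Big\}\ge c\,\varepsilon_n ,
$$

*where the outer supremum is over models satisfying (b). The bound remains true under either one of the following restrictions:*

1. *all states are observed;*
2. *$\mathcal D_v$ contains a regime that is optimal among all regimes.*

Under (a) and (b), the minimax regret for $\mathcal D_v$ is therefore of order $\varepsilon_n$. With common smoothness $\beta$, the main cases are as follows.

| Doses entering a transition directly | $m$ | Minimax regret |
|---|---|---|
| Current dose | $T$ | $(v\ell/n)^{\frac{\beta}{2\beta+1}}\,\ell^{\frac{(T-1)(\beta+1)}{2\beta+1}}$ |
| Last $k$ doses, $k\le T$ | $\lfloor T/k\rfloor$ | $(v\ell/n)^{\frac{\beta}{2\beta+k}}\,\ell^{\frac{(\lfloor T/k\rfloor-1)(\beta+k)}{2\beta+k}}$ |
| All doses so far | $1$ | $(v\ell/n)^{\frac{\beta}{2\beta+T}}$ |

In the first row, each added stage multiplies the order of the regret by $\ell^{(\beta+1)/(2\beta+1)}$. The product-kernel exponent is the correct one only when a transition involves all $T$ doses.

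The backward method needs further conditions. When $M_t=\{t\}$, let $V_t^d(\bar s)$ be the mean reward from following $d$ from stage $t$ onward, given $\bar S_t=\bar s$.

**Corollary 3.5 (Backward learning).** *Assume (a)–(c), with $X_t=S_t$, $M_t=\{t\}$ and a product class $\mathcal D$. Suppose that some $d^*\in\mathcal D$ satisfies $V_t^{d^*}\ge V_t^d$ pointwise for all $t$ and all $d\in\mathcal D$. Suppose also that $p_t(s\mid\bar s,a)\le\omega\int_0^1p_t(s\mid\bar s,a')\,da'$ for all arguments. Then the estimator of Section 2.4 has expected regret at most $C\varepsilon_n$, where $C$ may also depend on $\omega$.*

The last result concerns the value of one regime and explains the form of the weights. For $n\ge3$, let

$$
\varepsilon_n'=n^{-1/(2+\gamma)}(\log n)^{(m-1)(1+\gamma)/(2+\gamma)} .
$$

**Theorem 3.6 (Value estimation).**

1. *Under (a) and (b), for every regime $d$, the estimator $\hat V_{\Lambda_J}(d)$ with $2^{(2+\gamma)J}=n(\log n)^{m-1}$ has root mean squared error at most $C\varepsilon_n'$.*
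2. *Let the doses be independent and uniform, and let $d_t\equiv1/2$. Every estimator of $V(d)$ has worst-case root mean squared error at least $c\varepsilon_n'$ over models satisfying (b), even if all states are observed.*
3. *For the same design and regime, let $M_t=\{t\}$ and $\beta_t=\beta$, with no covariates observed. Let $w\in L^2([0,1]^T)$ be either nonnegative or of the form $\prod_tw_t(a_t)$. Then $\mathbb P_n\{Yw(\bar A_T)\}$ has worst-case root mean squared error at least $cn^{-\beta/(2\beta+T)}$.*

**Remarks.** For $M_t=\{t\}$ and $\beta=2$, the minimax mean squared error is of order $n^{-4/5}(\log n)^{6(T-1)/5}$. Removing the nuisance assumptions behind the $n^{-4/5}$ rate of Kallus and Uehara (2020) thus costs a logarithmic factor, and hiding the state does not change the order further. Part 3 covers product kernels of any order and with any bandwidths.

## 4 Discussion

In this model, the exponent of the regret is set by the hardest single transition: the one with the most doses acting jointly, relative to its smoothness. Hidden states and irregular covariate effects leave that exponent unchanged. Outcome weighting can attain it once the weights are allowed to be negative and to couple the resolutions used at different stages.

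The results have several limits. The horizon is fixed, and the constants and logarithmic factors may be large when $T$ is large. Smoothness in total variation requires noise between a dose and the next state, so it excludes deterministic dose-dependent transitions. The lower bound does not cover trials that adapt across patients.

Our guarantees are statistical. The objectives are generally nonconcave, the constant $\kappa$ has not been calibrated for practice, and we report no numerical study. Unknown dose densities and faster rates under curvature of the value function remain open.

## Appendix A. Proofs

The kernel $K_j$ reproduces $\mathcal V_j$ pointwise. Hence $\Delta_j(x,\cdot)$ belongs to $\mathcal V_j$ and, for $j\ge1$, is orthogonal to $\mathcal V_{j-1}$. Also, $K_j(x,a)$ vanishes unless $x$ and $a$ share an interval of level $j$, where it is $2^j$ times a rescaled fixed polynomial. Therefore

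$$
|\Delta_j|\le C2^j,\qquad \int|\Delta_j(x,a)|\,da\le C,\qquad \operatorname{TV}_{[0,1]}\Delta_j(\cdot,a)\le C2^j. \tag{A.1}
$$

Here $\operatorname{TV}$ denotes the total variation of a function, and $C$ depends only on $q$.

### Proof of Proposition 3.1

For functions $g(s\mid\bar s,a)$ at stage $t$, put $\|g\|=\sup_{\bar s,a}\int|g|\,\nu_t(ds\mid\bar s)$.

On each dyadic cube of level $i$ in $[0,1]^{M_t}$, replace $p_t$ by its Taylor polynomial of degree $\underline\beta_t$ in the doses, taken at the centre of the cube. Call the result $p_t^{(i)}$. Condition (b) and the integral form of the remainder give $\|p_t-p_t^{(i)}\|\le C2^{-\beta_ti}$. Set $p_{t,0}=p_t^{(0)}$ and $p_{t,i}=p_t^{(i)}-p_t^{(i-1)}$. Then, in this norm,

$$
p_t=\sum_{i\ge0}p_{t,i},\qquad \|p_{t,i}\|\le C2^{-\beta_ti}. \tag{A.2}
$$

Let $\nu$ be the measure on state paths generated by the law of $S_1$ and the kernels $\nu_t$. It does not involve the doses. Regard $d_t$ as a function of $\bar s_t$, and define

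$$
\Phi_j(g_1,\dots,g_T)=\iint y\prod_t\Delta_{j_t}(d_t,a_t)\,g_t(s_{t+1}\mid\bar s_t,a_{M_t})\,da\,d\nu,
$$

$$
\Phi(g_1,\dots,g_T)=\int y\prod_tg_t(s_{t+1}\mid\bar s_t,d_{M_t})\,d\nu .
$$

The design densities cancel in (2.1), so $c_j(d)=\Phi_j(p_1,\dots,p_T)$. Also $V(d)=\Phi(p_1,\dots,p_T)$.

Integrate absolute values in reverse time order, $s_{T+1},a_T,s_T,\dots$, and use (A.1). This gives

$$
|\Phi_j|\le C\prod_t\|g_t\|,\qquad |\Phi|\le\prod_t\|g_t\|,
$$

uniformly in $j$ and $d$. We may therefore substitute (A.2) in both multilinear forms. For $i=(i_1,\dots,i_T)$, let $c_{j,i}=\Phi_j(p_{1,i_1},\dots,p_{T,i_T})$. Then

$$
c_j(d)=\sum_ic_{j,i},\qquad |c_{j,i}|\le C2^{-\sum_r\beta_ri_r}.
$$

Now fix the whole state path and integrate over the doses first. This fixes every $d_t$. By (3.1), the product $\prod_rp_{r,i_r}$, as a function of $a_t$, lies in $\mathcal V_{k_t}$, where $k_t=\max\{i_r:t\in M_r\}$. So $c_{j,i}=0$ unless $j_t\le k_t$ for all $t$.

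Since $\sum_{j_t\le k_t}\Delta_{j_t}=K_{k_t}$, the reproducing property gives

$$
\sum_jc_{j,i}=\Phi(p_{1,i_1},\dots,p_{T,i_T}).
$$

For each $i$, at most $(|i|+1)^T$ terms are nonzero, so the double series converges absolutely. Summing over $i$ proves $\sum_jc_j(d)=V(d)$.

If $c_{j,i}\ne0$, each $t$ has an index $r(t)$ with $t\in M_{r(t)}$ and $i_{r(t)}\ge j_t$. Fix one such map $r(\cdot)$. Its nonempty fibres $B_r$ form an admissible partition, and the compatible indices satisfy $i_r\ge j_{B_r}$. Their total contribution is at most $C2^{-\sum_r\beta_rj_{B_r}}\le C2^{-\tau(j)}$, where the sum is over nonempty fibres. There are at most $T^T$ maps. ∎

### Proof of Proposition 3.2

*Variance.* Group the indices by their last coordinate:

$$
W_\Lambda=\sum_kW^{(k)}\,\frac{\Delta_k(d_T,A_T)}{\pi_T(A_T\mid H_T)}.
$$

Here $W^{(k)}$ is the $(T-1)$-stage weight for the slice $\{j\in\Lambda:j_T=k\}$, and it is a function of $H_T$. By (a), orthogonality and (A.1),

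$$
E(W_\Lambda^2\mid H_T)\le c_0^{-1}\int\Big\{\sum_kW^{(k)}\Delta_k(d_T,a)\Big\}^2da\le C\sum_k2^k(W^{(k)})^2.
$$

Induction on the number of stages gives $EW_\Lambda^2\le CN(\Lambda)$, with $C$ depending only on $T,q,c_0$.

*Counting.* Let $\delta(j)=\tau(j)-|j|/\gamma$. For a partition $\mathcal B$ that attains $\tau(j)$,

$$
\gamma\delta(j)=\sum_{B\in\mathcal B}\Big\{(\gamma\theta^*_B-|B|)\,j_B+\sum_{t\in B}(j_B-j_t)\Big\}. \tag{A.3}
$$

If $r$ attains $\theta_B^*$, then $\gamma\theta^*_B\ge|M_r|\ge|B|$. So every term in (A.3) is nonnegative. Call $B$ *tight* if $\gamma\theta_B^*=|B|$. A tight block is a critical memory set, so a partition has at most $m$ tight blocks.

Let $k,u\ge0$ be integers, and suppose $|j|=k$ and $\delta(j)<u+1$. By (A.3), all differences $j_B-j_t$ with $t\in B$ are at most $C(u+1)$. So are the maxima $j_B$ of the blocks that are not tight. Fix the partition and these numbers. At most $m$ maxima remain. Each is at most $k$, and the constraint $|j|=k$ determines one of them from the others. Hence

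$$
\#\{j:|j|=k,\ \delta(j)<u+1\}\le C(u+1)^{2T}(k+1)^{m-1}. \tag{A.4}
$$

*The two sums.* Put $g=\gamma/(1+\gamma)$. Then $j\in\Lambda_J$ if and only if $|j|\le\gamma J-g\delta(j)$. Group the indices by $u=\lfloor\delta(j)\rfloor$ and $k=|j|$. By (A.4),

$$
N(\Lambda_J)\le C\sum_{u\ge0}(u+1)^{2T}\sum_{0\le k\le\gamma J-gu}2^k(k+1)^{m-1}
\le C2^{\gamma J}(J+1)^{m-1}\sum_{u\ge0}(u+1)^{2T}2^{-gu}.
$$

The last series converges. Similarly,

$$
\sum_{j\notin\Lambda_J}2^{-\tau(j)}\le C\sum_{u\ge0}(u+1)^{2T}2^{-u}\sum_{\substack{k\ge0\\k>\gamma J-g(u+1)}}2^{-k/\gamma}(k+1)^{m-1}.
$$

The inner sum is at most $C2^{-J+u/(1+\gamma)}(J+1)^{m-1}$. Since $1-1/(1+\gamma)=g$, the same convergent series remains. ∎

### Proof of Theorem 3.3

We use two published facts.

**(F1)** A $[0,1]$-valued class of pseudo-dimension at most $v$ has $L^2(Q)$ covering number at most $(C/\epsilon)^{2v}$ at radius $\epsilon\le1$, for every probability measure $Q$. The constant is universal (Haussler, 1995).

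**(F2)** Let $\mathcal F$ be countable, with $|f|\le\bar f$ and $Ef^2\le\varsigma^2\le\bar f^2$ for all $f\in\mathcal F$. Suppose that, for every finitely supported $Q$ and every $\epsilon\le1$, its $L^2(Q)$ covering number at radius $\epsilon\bar f$ is at most $(a/\epsilon)^w$, where $a\ge e$ and $w\ge1$. Then, for $x>0$, with probability at least $1-e^{-x}$,

$$
\sup_{f\in\mathcal F}|\mathbb P_nf-Ef|\le C\big\{\varsigma\sqrt{z/n}+\bar fz/n\big\},\qquad z=w\log(a\bar f/\varsigma)+x,
$$

with $C$ universal. This is Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) combined with Talagrand's inequality (Bousquet, 2002).

Write $V_\Gamma=\sum_{j\in\Gamma}c_j$.

**Lemma A.1.** *Under (a) and (c), there is a constant $\kappa=\kappa(T,q,c_0)$ such that every finite $\Gamma$ with $\sigma(\Gamma)\le1$ satisfies*

$$
\Pr\{\|\hat V_\Gamma-V_\Gamma\|_{\mathcal D}>\kappa\sigma(\Gamma)\}\le e^{-2v\ell}.
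$$

*Proof.* Assume $\Gamma\neq\emptyset$ and write $N=N(\Gamma)$. The functions $f_d=YW_\Gamma(d)$ satisfy $|f_d|\le C_1N$ and $Ef_d^2\le C_1N$ for some $C_1\ge1$. Define

$$
G(x,a)=\sum_{k\ge0}4^{-k}\operatorname{TV}_{[0,x]}\Delta_k(\cdot,a).
$$

By (A.1), $G$ is bounded. It is nondecreasing in $x$, and $|\Delta_k(x,a)-\Delta_k(x',a)|\le4^k|G(x,a)-G(x',a)|$. Changing one stage at a time, and using $\sum_{j\in\Gamma}4^{|j|}\le N^2$, gives

$$
|f_d-f_{d'}|\le CN^2\sum_t|G(d_t,A_t)-G(d'_t,A_t)|.
$$

The class $\{G(d_t(\bar X_t),A_t):d\in\mathcal D\}$ has pseudo-dimension at most $v$. Indeed, for finitely many functions at a fixed data point, a threshold on $G(d_t,A_t)$ is equivalent to a threshold on $d_t$.

By (F1), the class $\{f_d\}$ therefore has covering number at most $(CN/\epsilon)^{2Tv}$ at radius $\epsilon C_1N$. Apply (F2) with $x=2v\ell$. Since $N\le n/v$, we have $z\le Cv\ell$. The resulting bound is $C\{\sigma(\Gamma)+\sigma(\Gamma)^2\}\le 2C\sigma(\Gamma)$. ∎

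We take $\kappa$ large enough to serve for all horizons up to $T$.

*The candidate sets.* Every member of $\mathcal L$ lies in $\{j:|j|\le\log_2(n/v)\}$, which has at most $C\ell^T$ points. It is therefore determined by the signs of at most $C\ell^T$ affine functions of $(\theta,x)\in\mathbb R^{2^T}$. Counting the faces of this hyperplane arrangement gives $|\mathcal L|\le C\ell^{T2^T}$.

Let $\Omega$ be the event that $\|\hat V_\Gamma-V_\Gamma\|_{\mathcal D}\le\kappa\sigma(\Gamma)$ for every $\Gamma=\Lambda'\setminus\Lambda$ with $\Lambda,\Lambda'\in\mathcal L$. These sets include all members of $\mathcal L$. By Lemma A.1,

$$
\Pr(\Omega^c)\le|\mathcal L|^2e^{-2\ell}\le Cv/n.
$$

*An oracle inequality.* Let $b(\Lambda)=\sup_{d\in\mathcal D}\sum_{j\notin\Lambda}|c_j(d)|$. On $\Omega$ we have $\hat b(\Lambda)\le b(\Lambda)$. For every $\Lambda\in\mathcal L$, the definitions of $\hat b$ and $\hat\Lambda$ give

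$$
\begin{aligned}
\|\hat V_{\hat\Lambda}-\hat V_\Lambda\|_{\mathcal D}
&\le\|\hat V_{\hat\Lambda\setminus\Lambda}\|_{\mathcal D}+\|\hat V_{\Lambda\setminus\hat\Lambda}\|_{\mathcal D}\\
&\le\hat b(\Lambda)+\kappa\sigma(\hat\Lambda)+\hat b(\hat\Lambda)+\kappa\sigma(\Lambda)
\le2\{\hat b(\Lambda)+\kappa\sigma(\Lambda)\}.
\end{aligned}
$$

By Proposition 3.1, it follows that on $\Omega$,

$$
\|\hat V_{\hat\Lambda}-V\|_{\mathcal D}\le3\min_{\Lambda\in\mathcal L}\{b(\Lambda)+\kappa\sigma(\Lambda)\}. \tag{A.5}
$$

*The comparison set.* Define $J_*$ by

$$
2^{(2+\gamma)J_*}=(n/v)\,\ell^{m-2}=e^{\ell-1}\ell^{m-2}. \tag{A.6}
$$

Then $J_*\ge0$, $J_*+1\asymp\ell$ and $2^{-J_*}\ell^{m-1}=\varepsilon_n$. Propositions 3.1 and 3.2 give

$$
b(\Lambda_{J_*})\le C\varepsilon_n,\qquad \sigma(\Lambda_{J_*})^2\le C2^{\gamma J_*}\ell^mv/n=C\varepsilon_n^2.
$$

If $\sigma(\Lambda_{J_*})>1$, then $\varepsilon_n\ge c$ and the theorem is trivial.

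Otherwise $\Lambda_{J_*}\in\mathcal L$. To see this, take $x=(1+\gamma)J_*$. Set $\theta_B=\theta_B^*$ if $B$ lies in a memory set, and $\theta_B=x+1$ if it does not. A block of the second kind can occur in a partition of cost at most $x$ only when $j_B=0$, and it can then be split into singletons at no cost. Hence $\Lambda(\theta,x)=\Lambda_{J_*}$.

By (A.5), the regret is at most $C\varepsilon_n+1/n$ on $\Omega$. It is at most one on $\Omega^c$. Since $v/n\le\varepsilon_n$, the theorem follows. ∎

### Proof of Theorem 3.4

Choose a set $\mathcal R$ of $m$ stages whose memory sets are critical and pairwise disjoint. Let $J=\lceil J_*\rceil+J_0$, with $J_*$ as in (A.6) and an integer $J_0\ge4m$ to be chosen. Until the last line, constants do not depend on $J_0$.

Fix a smooth $\psi:\mathbb R\to[-1,1]$ that is supported in $[-1/2,1/2]$, equals one near zero, and has integral zero. For $r\in\mathcal R$ and $i\ge1$, put

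$$
\varphi_{r,i}(u)=\prod_{t\in M_r}\psi(2^{i/\beta_r}u_t).
$$

**Step 1: the models.** Let $Z$ be uniform on the $v$ coordinate vectors. These define $v$ strata, and stratum $g$ has an unknown centre $\mu_g\in[0,1]^T$.

At a stage $r\in\mathcal R$, a patient in stratum $g$ with doses $a$ moves to a state $(I_r,\xi_r)\in\{0,\dots,J\}\times\{-1,1\}$ with probabilities

$$
\Pr(I_r=i,\ \xi_r=\xi)=2^{-i-1}\{1+\eta\,\xi\,\varphi_{r,i}(a-\mu_g)\},\qquad1\le i\le J. \tag{A.7}
$$

The remaining mass $2^{-J}$ is split equally between $(0,\pm1)$. Here $\eta\in(0,1]$ is a small constant. All other transitions are constant. Let

$$
\mathcal I=\Big\{(i_r)_{r\in\mathcal R}:\ \sum_ri_r=J,\ \min_ri_r\ge J/(2m)\Big\},
$$

so that $|\mathcal I|\asymp J^{m-1}$. Append to the last state a Bernoulli outcome $Y$ with conditional mean

$$
\tfrac12+\tfrac14\,\mathbf 1\{(I_r)_r\in\mathcal I\}\prod_{r\in\mathcal R}\xi_r.
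$$

For fixed doses $a$, the mean outcome in stratum $g$ is $1/2+F(a-\mu_g)$, where

$$
F(u)=\tfrac14\eta^m2^{-J}\sum_{i\in\mathcal I}\prod_{r\in\mathcal R}\varphi_{r,i_r}(u).
$$

**Step 2: condition (b).** Fix $r\in\mathcal R$ and $|\alpha|=\underline\beta_r$. Write $\zeta=\beta_r-\underline\beta_r\in(0,1]$, $\omega_i=2^{i/\beta_r}$, and $\Psi=\partial^\alpha\prod_{t\in M_r}\psi(u_t)$. Appending $Y$ does not change the integral in (b), because its conditional law involves no dose. That integral equals

$$
\eta\sum_{i=1}^J\omega_i^{-\zeta}|\Psi(\omega_iu)-\Psi(\omega_iu')|.
$$

Let $h=\|u-u'\|_\infty$. The terms with $\omega_i>1/h$ sum to at most $C\eta h^\zeta$. The other terms sum to at most

$$
\eta h^\zeta\int_0^1\sum_i\big\|\nabla\Psi\big(\omega_i\{u+z(u'-u)\}\big)\big\|_1\,dz.
$$

The gradient $\nabla\Psi$ vanishes near zero and outside a bounded set. So only a bounded number of terms are nonzero for each $z$, and this expression is also at most $C\eta h^\zeta$. Thus (b) holds for a sufficiently small $\eta$ that does not depend on $J$.

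**Step 3: properties of $F$.** We have $|F|\le F(0)$, with $F=F(0)$ near zero. So $\mathcal D_v$ contains a regime of value $1/2+F(0)$.

The inner product of $\varphi_{r,i}$ and $\varphi_{r,i'}$ in $L^2(\mathbb R^{M_r})$ is at most $2^{-\gamma i}$ in absolute value, because $M_r$ is critical. It vanishes when $|i-i'|$ exceeds a constant: the wider function is then constant on the support of the narrower one, which has integral zero.

The sets $M_r$, $r\in\mathcal R$, are disjoint. Integrating over the coordinates in their union, we obtain

$$
F(0)\asymp2^{-J}J^{m-1},\qquad\int F^2\le C2^{-(2+\gamma)J}J^{m-1}. \tag{A.8}
$$

Fix $r_0\in\mathcal R$ and let $\rho=2^{-J/(2m\beta_{r_0})}$. By the definition of $\mathcal I$, $F(u)=0$ unless $|u_{r_0}|\le\rho/2$.

**Step 4: reduction to one experiment.** Give the centres independent uniform priors. In the *reduced experiment*, all covariates other than $Z$ are independent noise. Given all covariates and doses, $Y$ is Bernoulli with mean $1/2+F(\bar A_T-\mu_g)$.

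If the pairs $(I_r,\xi_r)$ are hidden and the other covariates are constant, the model is exactly a reduced experiment. The regime found in Step 3 is then optimal among all regimes. This will give the bound under restriction 2.

For restriction 1, we reveal the pairs after a random relabelling. Such devices are familiar from Robins and Ritov (1997) and Sekhari et al. (2021). Let $U$ be uniform on $\{1,\dots,R\}$. Identify the possible pairs with $\mathbb Z_{2J+2}$, and take the observed state after stage $r$ to be the pair plus a key $k(U,r)$, modulo $2J+2$. For each fixed table of keys, this is a fully observed model that satisfies (b). The regime found in Step 3 still has value $1/2+F(0)$.

Give the keys independent uniform priors. Consider the $n$ trial patients together with one further patient treated by $\hat d$. Their labels $U$ are distinct except with probability at most $(n+1)^2/R$. When the labels are distinct, each key is used at most once. Averaging over a key replaces the indicator that links a pair to its observed state by the constant $1/(2J+2)$. Summing over the pairs then gives exactly the reduced experiment.

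The prior mean of $V(\hat d)$ is the mean outcome of the further patient. It therefore differs between the two experiments by at most $(n+1)^2/R$. Since $R$ is arbitrary, it suffices to bound the regret in the reduced experiment, uniformly over the noise distribution.

**Step 5: the information bound.** Let $P$ be the joint law of the centres, the trial data, the further patient's noise, and any randomness used by the estimator. Define $Q$ in the same way, but with $F$ replaced by zero.

The trial covariates and doses have the same law under $P$ and $Q$, and are independent of the centres. The Kullback–Leibler divergence of Bernoulli$(1/2+f)$ from Bernoulli$(1/2)$ is at most $4f^2$. Averaging over the uniform centres gives

$$
\mathrm{KL}(P\|Q)\le4n\int F^2 .
$$

For each $g$, let $a(g)$ be the doses that $\hat d$ would give to the further patient if that patient were in stratum $g$. Put

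$$
\Xi=\sum_{g=1}^v\mathbf 1\{|a_{r_0}(g)-\mu_{g,r_0}|\le\rho/2\}.
$$

By Step 3, $E_PV(\hat d)\le1/2+F(0)\,E_P\Xi/v$.

Under $Q$, the centres are independent of one another and of all the $a(g)$. With $\lambda=\log(1/\rho)\asymp J$, it follows that $E_Qe^{\lambda\Xi}\le2^v$. The entropy inequality states that $\lambda E_P\Xi\le\mathrm{KL}(P\|Q)+\log E_Qe^{\lambda\Xi}$. Combining it with (A.6), (A.8) and $c\ell\le J\le CJ_0\ell$ yields

$$
\frac{E_P\Xi}{v}\le C\,\frac nv\,2^{-(2+\gamma)J}J^{m-2}+\frac CJ\le C2^{-2J_0}J_0^m+\frac C{J_0}.
$$

Choose $J_0$ so that the right side is at most $1/2$. The prior mean regret is then at least $F(0)/2\ge c\varepsilon_n$. ∎

### Proof of Corollary 3.5

At stage $t$, regard $(\bar S_t,\bar A_{t-1})$ as the initial state. The remaining stages satisfy (a)–(c), and their value function is $d\mapsto EV_t^d(\bar S_t)$, with $\bar S_t$ drawn from the trial law. Their rate (1.1) is at most $C\varepsilon_n$: either $\gamma$ decreases, or $\gamma$ is unchanged and $m$ does not increase.

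The event $\Omega$ is uniform over $\mathcal D_t\times\dots\times\mathcal D_T$, and the derivation of (A.5) on that event is deterministic. So (A.5) also holds when Steps 1 and 2 of Section 2.3 use a data-dependent subclass. With the fitted rules held fixed inside the expectations,

$$
EV_t^{(d_t^*,\hat d_{t+1},\dots,\hat d_T)}(\bar S_t)-EV_t^{\hat d}(\bar S_t)\le\delta_t,
$$

for a nonnegative random variable $\delta_t$ whose mean over the trial data is at most $C\varepsilon_n$.

Let $e_t=E(V_t^{d^*}-V_t^{\hat d})(\bar S_t)$, so that $e_{T+1}=0$. The function $V_{t+1}^{d^*}-V_{t+1}^{\hat d}$ is nonnegative. The transition density under $d_t^*$ is at most $\omega/c_0$ times the transition density under the trial design. Therefore

$$
e_t\le\delta_t+(\omega/c_0)\,e_{t+1}.
$$

Iterating bounds the regret $e_1$. ∎

### Proof of Theorem 3.6

*Part 1.* By Propositions 3.1 and 3.2, the root mean squared error is at most

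$$
C2^{-J}(J+1)^{m-1}+C\{2^{\gamma J}(J+1)^{m-1}/n\}^{1/2}\le C\varepsilon_n'.
$$

*Part 2.* Use the models from the proof of Theorem 3.4, with $v=1$, centre $(1/2,\dots,1/2)$, and

$$
J=\big\lceil(2+\gamma)^{-1}\log_2\{n(\log n)^{m-1}\}\big\rceil+J_0.
$$

Compare them with the same models with $\eta=0$. For every table of keys, the two values of $V(d)$ are $1/2+F(0)$ and $1/2$.

By (A.8), the reduced experiments have divergence at most $4n\int F^2\le1/2$ once $J_0$ is large. By Pinsker's inequality and Step 4, the two mixtures over keys are within total variation distance $1/2+2n^2/R$. For large $R$, Le Cam's two-point bound gives an error of at least $cF(0)\ge c\varepsilon_n'$.

*Part 3.* Let $\epsilon$ be the worst-case root mean squared error. We may assume that it is below a small constant. The model in which $Y$ is an independent fair coin gives

$$
\Big|\int w-1\Big|\le2\epsilon,\qquad\int w^2\le4n\epsilon^2.
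$$

For $0<h\le1$, put $\psi_t(a)=\psi((a_t-1/2)/h)$. Generate a hidden Bernoulli variable at stage $t$ with mean $1/2-\eta h^\beta(1-\psi_t)$, and report it at the end as $Y$. This model satisfies (b) for a small constant $\eta$, and $V(d)=1/2$.

Comparing its bias with the bias in the fair-coin model gives $\eta h^\beta\big|\int w(1-\psi_t)\big|\le2\epsilon$. Choose $h^\beta=8T\epsilon/\eta$. Then

$$
\Big|\int w(1-\psi_t)\Big|\le\frac1{4T}\qquad\text{for every }t.
$$

Suppose first that $w\ge0$. Its integral over the cube of side $h$ centred at $(1/2,\dots,1/2)$ is then at least $1/2$. The Cauchy–Schwarz inequality gives $\int w^2\ge h^{-T}/4$.

Suppose instead that $w$ is a product. Write $w=c_w\prod_tw_t$ with $\int w_t=1$, so that $c_w\ge1/2$. Then $\int w_t\psi_t\ge1/2$, and hence $\int w_t^2\ge1/(4h)$ for each $t$.

In both cases $n\epsilon^2\ge ch^{-T}\ge c\epsilon^{-T/\beta}$, which is the claim. ∎
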